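\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{\textbf{Observing non-commitment: the paths of local subgame perfect equilibria in continuous time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekeland and Lazrak asked what their equilibrium concept for non-constant discounting implies for an observer who sees a single trajectory. We answer this for the infinite-horizon Ramsey model with one good, a smooth, increasing and strictly concave technology, and a smooth discount function whose rate declines from the start. Strategies are differentiable, may depend on time, and are local: they are defined on an open forward-invariant set, which may be thin. A bounded interior path is a limit of equilibrium paths if and only if it satisfies one inequality: consumption grows at least as fast as the Keynes--Ramsey rule prescribes at the initial discount rate. So only the initial slope of the discount function matters, and the commitment optimum, when it is bounded and interior, is itself a limit of equilibrium paths. With several goods, a stationary technology and a mixture of two exponentials, even this restriction disappears: every smooth periodic path is such a limit.
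\end{abstract}

\section{Introduction}

This paper asks what can be observed of a decision-maker who discounts the future at a non-constant rate and has no means of commitment. We work in the Ramsey growth model with an infinite horizon. The decision-maker at time $t$ ranks consumption plans by
\begin{equation}
\int_t^\infty h(s-t)\,u(c(s))\,ds, \label{payoff}
\end{equation}
and capital obeys
\begin{equation}
\frac{dk}{ds}=f(s,k(s))-c(s). \label{state}
\end{equation}
We write $\rho(t)=-h'(t)/h(t)$ for the discount rate at horizon $t$, and $\rho_0=\rho(0)$.

Unless $\rho$ is constant, successive decision-makers disagree about the best plan \cite{Strotz}. Ekeland and Lazrak \cite{EL} defined subgame perfect equilibrium for this situation by letting each of them commit for a vanishingly short time. Their paper ends with three research programs. The last is to find out whether equilibrium behaviour can be told apart from optimal behaviour, and what the testable consequences of the model are, given that only one trajectory of a strategy $c=\sigma(t,k)$ is ever seen.

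The obstacle is that the equilibrium condition involves the marginal propensity to consume $\sigma_k$ of all future decision-makers. This quantity compares the observed trajectory with its neighbours, so it is invisible. One can eliminate it to obtain necessary conditions. To know that there are no others, one has to build a whole equilibrium around a prescribed trajectory, which means solving the non-local equilibrium equation of \cite{EL}.

We show that, with one good and a declining discount rate, the answer is the \emph{Euler inequality}
\begin{equation}
-\frac{u''(c)}{u'(c)}\,\frac{dc}{dt}\ \ge\ f_k(t,k)-\rho_0 . \tag{EI}\label{EI}
\end{equation}
Every equilibrium path satisfies it. Conversely, if the technology is increasing and strictly concave, every bounded interior path which satisfies it is approximated, over the whole infinite horizon, by equilibrium paths with the same initial capital. The same paths are exactly those which are optimal, under full commitment, for some discount weights whose rate of decay never exceeds $\rho_0$. The function $h$ is one such system of weights. Thus a bounded interior commitment optimum, although it is never an equilibrium path, is a limit of equilibrium paths.

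Three features of this statement should be kept in mind. First, the approximating equilibria are local. They are defined on a thin tube around the trajectory, which narrows as $t\to\infty$, and we do not claim that they extend to all states. Second, they depend on time even if $f$ does not. Third, we describe the closure of the set of equilibrium paths, which is what matters for observations of finite precision.

Section \ref{sec:def} gives the definitions, and Section \ref{sec:char} the characterization and its consequences. The proof rests on exchanging the roles of the variables. If trajectories are labelled by a parameter, the equilibrium equation becomes a parabolic equation in which the label is the evolution variable and time is the space variable. The observed path is the initial datum, and the strict Euler inequality is the condition under which the evolution can start. Section \ref{sec:stat} shows that the picture is reversed if the strategy is known to be stationary: one exponentially convergent trajectory then determines an analytic discount function, except in a degenerate case. Section \ref{sec:many} treats several goods, for a mixture of two exponentials and periodic paths. There no restriction is left.

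The closest earlier results concern special preferences or stationary strategies. Barro \cite{Barro} found that, with logarithmic utility, the competitive economy behaves as if the discount rate were constant. Karp \cite{Karp} discussed observational equivalence and bounded the candidate steady states. Local stationary equilibria were constructed, for one good and two exponentials, by Ekeland and Lazrak \cite{EL2} and by Ekeland, Long and Zhou \cite{ELZ}. Our necessary condition comes from a generalized Euler equation of the kind found in \cite{HL} and \cite{ELZ}, and the main contribution is the converse. In discrete time, Blow, Browning and Crawford \cite{BBC} test quasi-hyperbolic discounting through first-order conditions. Echenique and Tserenjigmid \cite{ET} distinguish this from rationalization by an actual equilibrium, and that is the gap we close in the present model.

Large sets of outcomes are known to be sustainable by discontinuous strategies \cite{KS} or history-dependent ones \cite{BRY}. Ours are Markov and continuously differentiable. Multiplicity of smooth strategies with restricted domains goes back to Tsutsui and Mino \cite{TM} in differential games. Recently L\"u, Ma and Wang \cite{LMW} have given a theory of set-valued solutions for degenerate equilibrium equations on a finite horizon, but it does not address which paths are generated by differentiable strategies.

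\section{Equilibrium paths: definition\label{sec:def}}

Until Section \ref{sec:many} there is one good, and capital lies in an open interval $I$. We assume the following.

\begin{description}
\item[(H)] $h>0$ is integrable and $C^\infty$ on $[0,\infty)$, each of its derivatives is bounded, and $h(0)=1$. The rate $\rho$ is non-increasing, and $\rho'(0)<0$.
\item[(U)] $u$ is $C^\infty$ on $(0,\infty)$, with $u'>0$ and $u''<0$.
\item[(F1)] $f$ is $C^\infty$ on $[0,\infty)\times I$. For every compact $J\subset I$, $f$ and each of its derivatives are bounded on $[0,\infty)\times J$.
\item[(F2)] On each of these sets, $f_k$ and $-f_{kk}$ have positive lower bounds.
\end{description}

Assumption (H) implies $0<\rho\le\rho_0$. It covers finite mixtures of distinct exponentials and the integrable generalized hyperbolic functions $(1+\alpha t)^{-\beta}e^{-rt}$, with $\alpha,\beta>0$ and $r\ge0$. For a neoclassical technology, (F2) holds if $I$ is the set of stocks below the golden rule.

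A \emph{strategy} is a function $\sigma>0$ on a relatively open set $\Omega\subset[0,\infty)\times I$, with $\sigma$ and $\sigma_k$ continuous, such that every solution of $k'=f(t,k)-\sigma(t,k)$ starting in $\Omega$ exists and stays in $\Omega$ at all later times. Along such a trajectory, let $\mathcal R(s,t)$ be the resolvent of the linearized equation:
\[
\partial_s\mathcal R=(f_k-\sigma_k)(s,k(s))\,\mathcal R,\qquad \mathcal R(t,t)=1 .
\]
Suppose the decision-maker at $(t,k)$ consumes $c$ during $[t,t+\varepsilon]$, and her successors return to $\sigma$. As computed in \cite{EL}, her gain is, to first order in $\varepsilon$,
\[
\varepsilon\left[u(c)-u(\sigma)+(\sigma-c)\int_t^\infty h(s-t)\,u'(\sigma)\,\sigma_k\,\mathcal R(s,t)\,ds\right],
\]
where the integrand is evaluated along the trajectory from $(t,k)$. Equilibrium means that the bracket is maximal at $c=\sigma(t,k)$. Since $u$ is concave, this amounts to the following.

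\begin{definition}\label{def:eq}
A strategy is an \textbf{equilibrium} if, at every $(t,k)\in\Omega$,
\begin{equation}
u'(\sigma(t,k))=\int_t^\infty h(s-t)\,u'(\sigma)\,\sigma_k\,\mathcal R(s,t)\,ds, \tag{E}\label{E}
\end{equation}
the integral being absolutely convergent. A trajectory of an equilibrium starting at time $0$ is an \textbf{equilibrium path}.
\end{definition}

When $\Omega$ is the whole state space, this is the definition of \cite{EL} with an infinite horizon. The existence theorem and the steady-state analysis in \cite{EL} use strategies defined on a neighbourhood only, as we do. In all the equilibria that we construct, $\sigma$ stays in a compact set, $\sigma_k$ is bounded, and $\mathcal R$ decays exponentially. The payoff (\ref{payoff}) is then a function $V(t,k)$ which can be differentiated under the integral sign, and (\ref{E}) reads $u'(\sigma)=V_k$.

\begin{definition}
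An \textbf{admissible path} is a Lipschitz function $k:[0,\infty)\to I$ such that $k$ and $c=f(t,k)-k'$ stay in compact subsets of $I$ and $(0,\infty)$. It is \textbf{smooth} if it is $C^\infty$ with bounded derivatives of every order. It is \textbf{attainable} if there are equilibrium paths $k_n$, with consumptions $c_n$, such that $k_n(0)=k(0)$ and
\[
\sup_{t\ge0}|k_n(t)-k(t)|+\sup_{t\ge0}\int_t^{t+1}|c_n-c|\,ds\longrightarrow0 .
\]
\end{definition}

\section{Characterization of equilibrium paths\label{sec:char}}

\subsection{The Euler inequality}

We denote by $*$ the convolution on $[0,\infty)$, and by $\star$ the forward average
\[
(\phi\star g)(t)=\int_0^\infty\phi(s)\,g(t+s)\,ds .
\]
Subject to convergence, $\phi\star(\psi\star g)=(\phi*\psi)\star g$ and $(\phi\star g)'=-\phi(0)g-\phi'\star g$.

The departure of $h$ from an exponential is measured by a kernel $\nu$. Its positivity is the continuous analogue of Kaluza's theorem on log-convex sequences \cite{Kaluza}.

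\begin{lemma}\label{lem:nu}
Under (H) there is an integrable $C^\infty$ function $\nu\ge0$, bounded together with each of its derivatives, such that $\nu(0)>0$ and
\begin{equation}
h*\nu=h'+\rho_0h . \label{nu}
\end{equation}
Consider the relation
\begin{equation}
U=\rho_0V-V'-\nu\star V . \label{inv}
\end{equation}
\begin{enumerate}
\item[(a)] If $U$ is continuous and $h\star|U|$ is finite, then $V=h\star U$ is $C^1$ and satisfies (\ref{inv}).
\item[(b)] If $V$ is $C^1$, $V$ and $V'$ are bounded, and (\ref{inv}) holds, then $V=h\star U$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:nu}. Along a path, set $p=u'(c)$. When $p$ is differentiable, define the \emph{wedge}
\[
w=\rho_0-f_k(t,k)-p'/p .
\]
It can be computed from the observed path, and (\ref{EI}) says that $w\ge0$.

\begin{proposition}\label{prop:GE}
Assume (H), (U), (F1). Along a trajectory of a strategy, starting at time $t_0$, set $m(t)=p(t)\mathcal R(t,t_0)$. If the strategy is an equilibrium, then $p$ is $C^1$ and
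\begin{equation}
w\,m=\nu\star m . \tag{GE}\label{GE}
\end{equation}
In particular $w>0$. Conversely, if $p$ is $C^1$, if $w$, $\sigma_k$ and $m$ are bounded along the trajectory, and if (\ref{GE}) holds, then (\ref{E}) holds at each of its points.
\end{proposition}

\begin{proof}
Condition (\ref{E}) along the trajectory is $m=h\star(\sigma_km)$. By Lemma \ref{lem:nu}(a), it implies that $m$, and hence $p$, is $C^1$. Whenever $p$ is $C^1$ we have $m'=(\rho_0-w-\sigma_k)m$, so that (\ref{GE}) is the same as (\ref{inv}) with $V=m$ and $U=\sigma_km$. Both assertions follow from Lemma \ref{lem:nu}. Finally $\nu\star m>0$, because $m>0$, $\nu\ge0$ and $\nu(0)>0$.
\end{proof}

\subsection{The attainable paths}

Our main result is that the sign of the wedge is all that can be detected.

\begin{theorem}\label{thm:main}
Assume (H), (U), (F1) and (F2). For an admissible path $k$, the following are equivalent.
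\begin{enumerate}
\item[(i)] The path is attainable.
\item[(ii)] The path satisfies the Euler inequality, in the sense that
\[
t\longmapsto u'(c(t))\exp\int_0^t\bigl(f_k(s,k(s))-\rho_0\bigr)\,ds
\]
agrees almost everywhere with a non-increasing function.
\item[(iii)] There is a positive integrable function $D$, with $e^{\rho_0t}D(t)$ non-decreasing, such that $k$ maximizes $\int_0^\infty D(t)u(c(t))\,dt$ among admissible paths starting from $k(0)$.
\end{enumerate}
In (i), the equilibrium strategies can be taken $C^1$ in $(t,k)$, and the consumptions $c_n$ can be taken in a fixed compact subset of $(0,\infty)$.
\end{theorem}

The theorem is proved in Appendix \ref{app:main}. The core of the proof is the following existence result, proved in Appendix \ref{app:real}. It does not use (F2), so it also applies to the consumption-saving problem, where $f$ is affine in $k$.

\begin{proposition}\label{prop:real}
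Assume (H), (U), (F1). Let $k$ be a smooth admissible path with $\inf w>0$. Then there are paths of $C^1$ equilibria, starting from $k(0)$, along which capital and consumption converge to $k$ and $c$ uniformly on $[0,\infty)$.
\end{proposition}

Let us explain the idea. Write the trajectories of a strategy as $K(t,z)$, with $K$ increasing in the label $z$. Then $m$ is proportional to $pK_z$, and (\ref{GE}) becomes
\[
K_z=\frac{\nu\star(pK_z)}{p\,w}.
\]
The wedge is a decreasing function of $K_{tt}$, and the numerator is an average over time. So this is a parabolic equation which can be solved for increasing $z$, starting from a curve with $w>0$.

On an infinite horizon we also need neighbouring trajectories to stay together. We obtain this by making the wedge very small during short, regularly spaced episodes. The path hardly changes, but (\ref{GE}) then forces $m$ to decay exponentially. In economic terms, the episodes bring a high marginal propensity to consume, which absorbs any extra capital and leaves almost no trace on the observed path.

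\subsection{Consequences}

In this subsection the assumptions are those of Theorem \ref{thm:main}.

\begin{corollary}
The set of attainable paths depends on $h$ only through $\rho_0=-h'(0)$, and it increases with $\rho_0$. It contains every admissible path which is optimal for a constant discount rate in $(0,\rho_0]$. Every admissible path with Lipschitz consumption is attainable if $\rho_0$ is large enough.
\end{corollary}

\begin{proof}
The first and third assertions follow from (ii), and the second from (iii).
\end{proof}

So one trajectory, observed with finite precision, gives a lower bound on the short-run discount rate and nothing else about $h$. A path which is optimal at a constant rate can always be read as the outcome of non-commitment, whatever $u$ and $f$ are. The converse fails, since attainable paths need not have a constant wedge.

\begin{corollary}
Suppose that the problem of maximizing (\ref{payoff}) under full commitment, from capital $k_0$ at time $0$, has a solution which is an admissible path. This solution is not an equilibrium path, but it is attainable. The supremum of the time-$0$ payoffs of equilibrium paths from $k_0$ is the commitment value.
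\end{corollary}

\begin{proof}
Condition (iii) holds with $D=h$, since $\rho\le\rho_0$. The payoffs converge because $h$ is decreasing and integrable and the $c_n$ stay in a compact set. The Euler equation of the commitment problem, (\ref{euler}) below, gives $w(t)=\rho_0-\rho(t)$. Hence $w(0)=0$, which Proposition \ref{prop:GE} excludes in equilibrium.
\end{proof}

\begin{corollary}
Let $f$ be independent of time, and let $\bar k\in I$ satisfy $f(\bar k)>0$. The constant path $\bar k$ is attainable if and only if $f'(\bar k)\le\rho_0$.
\end{corollary}

This is immediate from (ii). For comparison, let $\bar k$ be a steady state of a stationary equilibrium, approached at a rate $\lambda>0$. Then (\ref{GE}) gives $f'(\bar k)=\rho_0-\int_0^\infty\nu(s)e^{-\lambda s}ds$, a form of the steady-state condition of \cite{EL}. By (\ref{nu}), this number exceeds $1/\int_0^\infty h$. Time-dependent strategies remove this lower bound: the economy can be held arbitrarily close to any stock between the one where $f'=\rho_0$ and the golden rule.

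\section{Stationary strategies\label{sec:stat}}

Suppose now that $f$ does not depend on time and that the strategy is known to be stationary, $\sigma=\sigma(k)$. A non-constant trajectory then reveals $\sigma_k$, and exact observation carries much more information.

\begin{proposition}
Assume (U) and (F1), with $f=f(k)$. Let $h_1$ and $h_2$ be real-analytic on $[0,\infty)$, each of them either exponential or satisfying (H). Let $k$ be an admissible path along which consumption converges exponentially fast. Suppose that $k$ is the path of a stationary equilibrium for $h_1$, and also of one for $h_2$. Then either $h_1=h_2$, or $u(c(t))$ is a finite sum of terms $a\,t^ne^{-\lambda t}$, with $a$ and $\lambda$ complex.
\end{proposition}

\begin{proof}
Let $y(t)=u(c(t))-u(c(\infty))$. For a stationary strategy, $\mathcal R(s,t)k'(t)=k'(s)$. Multiplying (\ref{E}) by $k'(t)$ and integrating by parts, we get
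\[
p\,k'=h_i\star y'=-y-h_i'\star y,\qquad i=1,2 .
\]
Hence $\phi\star y=0$, where $\phi=h_1'-h_2'$. If $h_1\ne h_2$, there is a least $n$ with $\phi^{(n)}(0)\neq0$. Differentiating $n+1$ times gives $y=G\star y$, where $G=-\phi^{(n+1)}/\phi^{(n)}(0)$ is bounded.

Choose $\gamma>0$ smaller than the decay rate of $y$, and such that the analytic function $1-\int_0^\infty G(s)e^{-\lambda s}ds$ has no zero on the line $\mathrm{Re}\,\lambda=\gamma$. For every $t_0\ge0$, the function $x(t)=e^{\gamma t}y(t+t_0)$ is a bounded solution of $x=(Ge^{-\gamma\,\cdot})\star x$. By Krein's theorem \cite{Krein}, a Wiener--Hopf equation on a half-line with integrable kernel and non-vanishing symbol has a finite-dimensional space of bounded solutions. So the forward translates of $y$ span a finite-dimensional space. Translation acts on it as a continuous matrix semigroup, and $y$ has the stated form.
\end{proof}

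The reason for the exception is easy to see. If $y$ is a multiple of $e^{-\lambda t}$, then $h\star y'$ depends on $h$ only through the number $\int_0^\infty h(s)e^{-\lambda s}ds$.

\section{Several goods\label{sec:many}}

Let capital and consumption take values in $\mathbb R^d$. Definition \ref{def:eq} applies without change, with $\sigma_k$ and $\mathcal R$ now matrices. We assume that $u$ is $C^\infty$ on an open convex set, with $u'\ne0$ and $u''$ negative definite, and that $f=f(k)$ is $C^\infty$ on an open set. Paths and strategies take their values in these sets. We restrict the discount function to
\begin{equation}
h(t)=\omega e^{-\rho_1t}+(1-\omega)e^{-\rho_2t},\qquad 0<\omega<1,\quad 0<\rho_1<\rho_2 . \label{biexp}
\end{equation}
This is the class studied in \cite{EL2}. It contains functions arbitrarily close to any exponential.

\begin{theorem}\label{thm:many}
Under these assumptions, let $k$ be a $C^\infty$ periodic path. Suppose either that $d\ge2$, or that $d=1$ and $w>0$. Then there are equilibrium paths, starting from $k(0)$, along which capital and consumption converge to $k$ and $c$ uniformly on $[0,\infty)$. The strategies are $C^1$ and periodic in time, and the domain of each contains a tube of constant width around its path.
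\end{theorem}

The proof is in Appendix \ref{app:many}. With several goods the wedge is a vector, and the construction only needs it to be non-zero. With one good a non-zero wedge has a fixed sign, which is why an inequality survives. With two goods it can go around the origin. In particular, if $d\ge2$, no test of finite precision can reject a smooth record of observations which can be continued into a feasible periodic path.

\section{Conclusion}

We have determined what one trajectory reveals about local, differentiable, time-dependent equilibria. With one good and a declining discount rate, the bounded interior limits of their paths are the paths which satisfy the Euler inequality, or equivalently the optimal paths for weights decaying at a rate at most $\rho_0$. Since these include the commitment optimum whenever it is bounded and interior, local subgame perfection does not by itself impose a cost of non-commitment. Sharper predictions have to come from something else, such as stationarity, a terminal date, or the requirement that strategies be defined at every state.

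Two questions remain open. The first is to describe the paths of globally defined equilibria. They satisfy the Euler inequality, by Proposition \ref{prop:GE}, but extending one of our tubes towards lower capital means solving a parabolic equation backwards, and we expect further restrictions. The second is whether Theorem \ref{thm:many} holds for general discount functions.

\appendix

\section{Proof of Lemma \ref{lem:nu}\label{app:nu}}

Let $\nu$ be the $C^\infty$ solution of the Volterra equation
\begin{equation}
\nu+h'*\nu=h''+\rho_0h' . \label{volt}
\end{equation}
Integrating from $0$ gives (\ref{nu}). Adding $\rho(t)$ times (\ref{nu}) to (\ref{volt}), we get
\[
\nu(t)=-\rho'(t)h(t)+\int_0^t\bigl[\rho(t-s)-\rho(t)\bigr]h(t-s)\,\nu(s)\,ds .
\]
The source and the kernel are non-negative, so $\nu\ge0$ by iteration, and $\nu(0)=-\rho'(0)>0$. Integrating (\ref{nu}) over $[0,\infty)$ gives $\int\nu=\rho_0-1/\int h$. So each $h^{(n)}*\nu$ is bounded. Since $(h^{(n)}*\nu)'=h^{(n)}(0)\nu+h^{(n+1)}*\nu$, equation (\ref{volt}) shows by induction that $\nu$ and its derivatives are bounded.

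For (a), note that $|h'|\le\rho_0h$, that $h(s-t)\le e^{\rho_0(t-t_0)}h(s-t_0)$ for $t_0\le t\le s$, and that $0\le h*\nu\le\rho_0h$. These bounds justify differentiation under the integral and Fubini's theorem:
\[
V'=-U-h'\star U=-U-(h*\nu-\rho_0h)\star U=-U-\nu\star V+\rho_0V .
\]
For (b), integration by parts gives $h\star V'=-V-h'\star V$. Therefore
\[
h\star U=V+(\rho_0h+h'-h*\nu)\star V=V .
\]
Q.E.D.

\section{Proof of Proposition \ref{prop:real}\label{app:real}}

Throughout, $C$ is a positive constant, independent of $t$, which may change from line to line. Set $A=-u''/u'>0$. The wedge of a $C^2$ path is $\mathcal W(t,k,k',k'')$, where
\[
\mathcal W(t,k,k_1,k_2)=\rho_0-f_k+A(f-k_1)\,(f_t+f_kk_1-k_2) .
\]
Fix $\ell>0$ and $\nu_*>0$ such that $\nu\ge\nu_*$ on $[0,2\ell]$, and set $I_n=[n\ell,(n+1)\ell]$.

\subsection{Episodes of small wedge\label{app:dip}}

We first reduce to the case where
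\begin{equation}
\int_{I_n}\frac{dt}{w}\ge\frac2{\nu_*}\qquad\text{for all }n\ge0 . \label{dip}
\end{equation}
Let $0<\varepsilon<\ell/6$. Let $\chi$ be smooth, with values in $[0,1]$, supported in $(0,3\varepsilon)$ and equal to $1$ on $[\varepsilon,2\varepsilon]$. On $I_n$, solve
\[
\mathcal W(t,\hat k,\hat k',\hat k'')=\bigl(1-\chi(t-n\ell)\bigr)w+\chi(t-n\ell)\,\varepsilon^2 ,
\]
with the same value and first derivative as $k$ at $n\ell$. This is a regular second-order equation, and its right-hand side differs from $w$ by $O(\varepsilon)$ in $L^1(I_n)$. By Gronwall's lemma, $\hat k-k$ is $O(\varepsilon)$ in $C^1(I_n)$. By the equation, it is also $O(\varepsilon)$ in $C^2$ on the second half of $I_n$. Both bounds are uniform in $n$.

Let $\zeta$ be a fixed smooth function, equal to $1$ on $[0,\ell/2]$ and to $0$ near $\ell$. On $I_n$, set $\tilde k=k+\zeta(t-n\ell)(\hat k-k)$. For small $\varepsilon$ this is a smooth admissible path, with $\tilde k(0)=k(0)$, and it is $O(\varepsilon)$-close to $k$ in $C^1$. Its wedge is at least $\varepsilon^2$, and equals $\varepsilon^2$ on an interval of length $\varepsilon$ in each $I_n$. So it satisfies (\ref{dip}) when $\varepsilon$ is small. It is enough to prove the proposition for $\tilde k$, which we now call $k$.

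\subsection{The generalized Euler equation along the path}

We claim that $wm=\nu\star m$ has a smooth positive integrable solution such that, with $M(t)=\int_t^\infty m$,
\begin{equation}
M/C\le m\le CM,\qquad |m^{(n)}|\le C_nM\quad(n\ge1). \label{mM}
\end{equation}

Let $m_N$ be a positive constant on $I_N$ and zero afterwards, and extend it to $[0,N\ell)$ by solving the Volterra equation $wm_N=\nu\star m_N$ backwards. It is non-negative. Set $a_n=\int_{I_n}m_N$. If $n<N$ and $t$ is interior to $I_n$, then $I_{n+1}\subset[t,t+2\ell]$, so that
\begin{equation}
m_N(t)\ge\nu_*\,a_{n+1}/w(t). \label{low}
\end{equation}
By (\ref{dip}), $a_n\ge2a_{n+1}$ for every $n$. Choose the constant so that $a_0=1$. Then $a_n\le2^{-n}$. Since $\nu$ and $\nu'$ are bounded, the functions $m_N=(\nu\star m_N)/w$ are uniformly bounded and uniformly Lipschitz on $[0,N\ell)$. A subsequence converges locally uniformly to a solution $m\ge0$, for which $a_0=1$, $a_n\ge2a_{n+1}$, and (\ref{low}) holds for all $n$.

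The equation gives $m\le CM$. As $M'=-m$, it follows that $M>0$ and $M(t+s)\ge e^{-Cs}M(t)$. For $t\in I_n$ we then have
\[
M(t)\le e^{C\ell}M((n+1)\ell)\le2e^{C\ell}a_{n+1}\le Cm(t) .
\]
The bounds on the derivatives follow by differentiating the equation, since $|\nu^{(n)}\star m|\le C_nM$. This proves the claim. It implies
\begin{equation}
M(t+s)\le e^{-s/C}M(t)\qquad(s\ge0). \label{decay}
\end{equation}

\subsection{The neighbouring trajectories}

Set
\[
j=m/p,\qquad\theta=M^{1/2},\qquad g=\bigl(jA(c)/w\bigr)^{1/2},\qquad \tau(t)=\int_0^t\frac{ds}{g(s)} .
\]
Thus $\tau$ ranges over $[0,\infty)$, and $\partial_\tau=g\,\partial_t$. Call a function of $t$ \emph{regular} if it is bounded together with each of its derivatives. By (\ref{mM}), the functions $\theta$, $g$, $j/\theta^2$, $g/\theta$, $\theta/g$ and the logarithmic derivatives of $j$, $\theta$, $g$ are regular. A regular function also has bounded derivatives with respect to $\tau$.

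Let $X_n$ be the space of functions of $\tau\ge0$ whose derivatives up to order $n$ are bounded and uniformly continuous. We look for trajectories of the form
\begin{equation}
K(t,z)=k(t)+j(t)\bigl[z+\theta(t)\,v(\tau(t),z)\bigr],\qquad v(\cdot,z)\in X_3 . \label{ansatz}
\end{equation}
Differentiating, and using $j/g^2=w/A(c)$, we find
\begin{equation}
K-k=\theta L_0,\qquad K_t-k'=\theta L_1,\qquad K_{tt}-k''=\theta\Bigl(L_2+\frac w{A(c)}v_{\tau\tau}\Bigr), \label{jets}
\end{equation}
where the $L_i$ are linear in $(z,v,v_\tau)$ with regular coefficients. By Taylor's formula,
\[
\mathcal W(t,K,K_t,K_{tt})=w\,(1+\theta\mathcal A),\qquad u'\bigl(f(t,K)-K_t\bigr)=p\,(1+\theta\mathcal P),
\]
where $\mathcal A(z,v)$ and $\mathcal P(z,v)$ are superposition operators. They are smooth from a neighbourhood of $0$ in $\mathbb R\times X_3$ into $X_1$, and they vanish at $0$. At that point, $\mathcal A_v+\partial_\tau^2$ and $\mathcal P_v$ are first-order operators with regular coefficients.

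We want (\ref{GE}) to hold along each curve, with $\tilde m=u'(f-K_t)K_z$ in the role of $m$. We have $\tilde m=m(1+\theta\xi)$, where
\begin{equation}
\xi=\mathcal P+(1+\theta\mathcal P)\,v_z . \label{xi}
\end{equation}
Since $wm=\nu\star m$, the equation $\mathcal W\,\tilde m=\nu\star\tilde m$ becomes
\begin{equation}
(1-\Pi+\theta\mathcal A)\,\xi=-\mathcal A,\qquad\text{where}\quad\Pi\xi=\frac{\nu\star(m\theta\xi)}{w\,m\,\theta} . \label{Pi}
\end{equation}

The operator $\Pi$ has two properties. First, its norm on $X_0$ is less than $1$. Indeed,
\[
\Pi\xi(t)=\int_0^\infty\pi_t(s)\,\frac{\theta(t+s)}{\theta(t)}\,\xi(t+s)\,ds,\qquad \pi_t(s)=\frac{\nu(s)\,m(t+s)}{w(t)\,m(t)} .
\]
Each $\pi_t$ is a probability density, these densities have a common bound, and $\theta(t+s)/\theta(t)\le e^{-s/C}$ by (\ref{decay}).

Second, $\Pi$ is bounded from $X_0$ to $X_1$. Indeed,
\[
\partial_t\Pi\xi=-\frac{(wm\theta)'}{wm\theta}\,\Pi\xi-\frac{\nu(0)}{w}\,\xi-\Pi_1\xi ,
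\]
where $\Pi_1$ is defined like $\Pi$ with $\nu'$ in place of $\nu$. By (\ref{decay}) and the same formula with $\nu''$, both $\Pi\xi$ and $\Pi_1\xi$ are bounded and Lipschitz in $t$, hence in $\tau$.

It follows that $(1-\Pi)^{-1}=1+\Pi(1-\Pi)^{-1}$ is bounded on $X_1$. For small $(z,v)$, we can therefore solve (\ref{Pi}) for $\xi\in X_1$, and then (\ref{xi}) for $v_z$. We obtain an equation
\begin{equation}
v_z=F(z,v),\qquad F(0,0)=0, \label{par}
\end{equation}
where $F$ is smooth from a neighbourhood of $0$ in $\mathbb R\times X_3$ into $X_1$. At the origin,
\[
F_v=-\mathcal A_v-\Pi(1-\Pi)^{-1}\mathcal A_v-\mathcal P_v=\partial_\tau^2+B,
\]
and $B$ is bounded from $X_2$ to $X_1$.

To avoid a boundary condition at $\tau=0$, we pass to the whole line. Extend functions in $X_1$ by $\mathcal E\phi(\tau)=2\phi(0)-\phi(-\tau)$ for $\tau<0$. For $v\in X_3(\mathbb R)$, with restriction $v^+$ to $\tau\ge0$, set
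\[
\tilde F(z,v)=v_{\tau\tau}+\mathcal E\bigl[F(z,v^+)-v^+_{\tau\tau}\bigr].
\]
A solution of $v_z=\tilde F(z,v)$ restricts to a solution of (\ref{par}). The operator $\partial_\tau^2$, which generates the heat semigroup, is sectorial on $X_1(\mathbb R)$ with dense domain $X_3(\mathbb R)$. The operator $\tilde F_v(0,0)$ differs from it by a bounded map $X_2(\mathbb R)\to X_1(\mathbb R)$. Since $\|v\|_{X_2}^2\le C\|v\|_{X_1}\|v\|_{X_3}$, it is sectorial too, with the same domain.

We now use the following result of Lunardi \cite[Section 8.1]{Lunardi}. \emph{Let the Banach space $Y$ be continuously and densely embedded in the Banach space $X$. Let $\tilde F$ be a smooth map from a neighbourhood of $0$ in $\mathbb R\times Y$ into $X$, such that $\tilde F_v(0,0)$ is sectorial in $X$ with domain $Y$. Then there is $\delta>0$ such that, for every small $v_0\in Y$, the problem $v_z=\tilde F(z,v)$, $v(0)=v_0$, has a solution in $C([0,\delta];Y)\cap C^1([0,\delta];X)$. This solution depends continuously on $v_0$ in $C([0,\delta];Y)$.}

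We apply it with $v_0$ equal to a small negative constant $-\beta$.

\subsection{The strategy}

Reduce $\delta$ if necessary. For all small $\beta$, the norm $\|v(z)\|_{X_3}$ is then small on $[0,\delta]$, and $|\theta v_z|\le1/2$ by (\ref{par}). From (\ref{ansatz}), the functions $K$ and $K_t$ are $C^1$ in $(t,z)$, and
\[
j/2\le K_z\le3j/2,\qquad|K_{tz}|\le Cj .
\]
For the second bound, the only delicate term is $(j\theta/g)v_{z\tau}$, and $\theta/g$ is bounded. So $(t,z)\mapsto(t,K(t,z))$ is a $C^1$ diffeomorphism of $[0,\infty)\times(0,\delta)$ onto a relatively open set $\Omega$. Define
\[
\sigma(t,K(t,z))=f(t,K(t,z))-K_t(t,z) .
\]
This is a $C^1$ strategy whose trajectories are the curves $K(\cdot,z)$. Its derivative $\sigma_k=f_k-K_{tz}/K_z$ is bounded, and $\mathcal R(s,t)=K_z(s,z)/K_z(t,z)\le Ce^{-(s-t)/C}$. Along each trajectory, the wedge and $\tilde m$ are bounded, and (\ref{GE}) holds by construction. By Proposition \ref{prop:GE}, $\sigma$ is an equilibrium.

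Finally, $K(0,0)=k(0)-\beta j(0)\theta(0)$ and $K_z(0,z)\ge j(0)/2$. For small $\beta$ there is therefore $z_*\in(0,\delta)$, with $z_*\le2\beta\theta(0)$, such that $K(0,z_*)=k(0)$. As $\beta\to0$, we have $z_*\to0$ and $v(z_*)\to0$ in $X_3$. By (\ref{jets}), $K(\cdot,z_*)\to k$ and $K_t(\cdot,z_*)\to k'$ uniformly. Q.E.D.

\section{Proof of Theorem \ref{thm:main}\label{app:main}}

\subsection{Optimal paths}

Assume (iii). Perturbing $k$ by a smooth function $\phi$ with compact support in $(0,\infty)$ gives $\int Dp\,(f_k\phi-\phi')\,dt=0$. Hence
\begin{equation}
D(t)\,p(t)\exp\int_0^tf_k\,ds=\text{constant}>0\qquad\text{almost everywhere}, \label{euler}
\end{equation}
and (ii) follows.

Conversely, assume (ii), and define $D$ by (\ref{euler}), using the monotone representative in (ii). Then $e^{\rho_0t}D$ is non-decreasing. By (F2), $Dp$ decays exponentially, so $D$ is integrable. For any admissible $\tilde k$ with $\tilde k(0)=k(0)$, the concavity of $u$ and $f$ gives
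\[
\int_0^\infty D\,[u(\tilde c)-u(c)]\,dt\le\int_0^\infty Dp\,\bigl[f_k\,(\tilde k-k)-(\tilde k-k)'\bigr]\,dt=0 .
\]
This is (iii).

\subsection{Necessary condition}

Assume (i). By Proposition \ref{prop:GE}, the function in (ii) is decreasing along each $k_n$. Along a subsequence, $c_n\to c$ almost everywhere, so these functions converge almost everywhere to the one associated with $k$. This proves (ii).

\subsection{Sufficient condition}

Assume (ii). By Proposition \ref{prop:real}, it is enough to approximate $k$ by smooth admissible paths which start from $k(0)$, have $\inf w>0$, and have consumption in a fixed compact set. Below, $\varepsilon$ is small and $C$ does not depend on it.

The function $y=\log u'(c)$ is bounded, and $y'\le\rho_0-f_k(t,k(t))$ in the sense of distributions. So its variation on unit intervals is uniformly bounded. Let $y_\varepsilon=\phi_\varepsilon\star y$, where $\phi_\varepsilon$ is a smooth probability density supported in $(0,\varepsilon^2)$. Then $y_\varepsilon$ has bounded derivatives of every order, and
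\[
y_\varepsilon'\le\rho_0-f_k(t,k(t))+C\varepsilon^2,\qquad\int_t^{t+1}|y_\varepsilon-y|\,ds\le C\varepsilon^2 .
\]
Define $c_1$ by $\log u'(c_1)=y_\varepsilon-\varepsilon$. Then $c_1-c=e_1+e_2$, with $\varepsilon/C\le e_1\le C\varepsilon$ and $\int_t^{t+1}|e_2|\le C\varepsilon^2$.

Solve $k_1'=f(t,k_1)-c_1$ backwards from $k_1(N)=k(N)$. As long as $k_1$ stays near $k$,
\[
k_1(t)-k(t)=\int_t^N\exp\Bigl(-\int_t^sa\Bigr)(c_1-c)\,ds ,
\]
where $a$ is an average of $f_k$ between $k$ and $k_1$, so that $1/C\le a\le C$. Hence $k_1$ exists on $[0,N]$, and $\varepsilon/C\le k_1-k\le C\varepsilon$ on $[0,N-1]$. Letting $N\to\infty$ along a subsequence, we get a smooth admissible path $k_1$ which satisfies these bounds on $[0,\infty)$. By (F2), its wedge satisfies
\[
w_1\ge f_k(t,k)-f_k(t,k_1)-C\varepsilon^2\ge\varepsilon/C .
\]

It remains to restore the initial capital. Let $t_1\le1$, and let $\psi\ge0$ be smooth, convex and non-increasing, with $\psi(0)=1$ and $\psi=0$ on $[t_1,\infty)$. For small $\beta\ge0$, define $c_2$ by $\log u'(c_2)=\log u'(c_1)+\beta\psi$. Let $k_2$ be the solution of (\ref{state}) with consumption $c_2$ which equals $k_1$ on $[t_1,\infty)$. As above,
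\[
\frac\beta C\int_t^\infty\psi\le k_1(t)-k_2(t)\le C\beta\int_t^\infty\psi ,
\]
with $C$ independent of $t_1$ and $\beta$. By convexity, $\int_t^\infty\psi\le t_1^2|\psi'(t)|$. Therefore
\[
w_2-w_1\ge\beta\,|\psi'|\,(1-Ct_1^2).
\]
Fix $t_1$, independently of $\varepsilon$, so that the right-hand side is non-negative. By the intermediate value theorem, some $\beta=O(\varepsilon)$ gives $k_2(0)=k(0)$. The path $k_2$ is the required approximation. Q.E.D.

\section{Proof of Theorem \ref{thm:many}\label{app:many}}

\subsection{Preliminaries}

We need a solvability result for a degenerate equation. The estimate in its proof is of the type introduced by Kohn and Nirenberg \cite{KN}, and the passage from coercivity to existence follows Kato \cite{Kato}. On a flat torus $\mathbb T^n$, write $\langle\phi,\psi\rangle_s=\sum_{|\alpha|\le s}\int\partial^\alpha\phi\,\partial^\alpha\psi$, with norm $\|\cdot\|_s$.

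\begin{lemma}\label{lem:torus}
Let $s>n+4$ be an integer. Let $Y^1,\dots,Y^n$ and $F$ be smooth functions of $(\varepsilon,x,\phi,\partial\phi)$, defined for $0\le\varepsilon\le\varepsilon_0$, $x\in\mathbb T^n$, and $(\phi,\partial\phi)$ in a closed ball which contains all the values taken when $\|\phi\|_s\le1$. For small $\varepsilon$, the equation
\[
\phi+\partial_1\phi=\varepsilon\,\mathcal N(\phi),\qquad\mathcal N(\phi)=\sum_{i,j}Y^iY^j\partial_i\partial_j\phi+F,
\]
has a solution with $\|\phi\|_s^2\le C\varepsilon$. In particular, $\phi\to0$ in $C^3$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
We first show that $\langle\mathcal N(\phi),\phi\rangle_s\le C$ for smooth $\phi$ with $\|\phi\|_s\le1$. Such $\phi$ are bounded in $C^3$, so $Y$ is bounded in $C^2$. Set $\Delta=\sum_{|\gamma|\le s}\|Y\cdot\partial\,\partial^\gamma\phi\|_{L^2}^2$. For $|\alpha|\le s$ and $a=\partial^\alpha\phi$, the Leibniz and chain rules give
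\[
\partial^\alpha\mathcal N(\phi)=\sum Y^iY^j\partial_i\partial_ja+r_1+b\cdot\partial a+r_2 .
\]
Here $r_1$ collects the terms in which exactly one derivative falls on $Y^iY^j$. Each of them is a bounded multiple of some $Y\cdot\partial\,\partial^\gamma\phi$ with $|\gamma|\le s$, so $\|r_1\|_{L^2}\le C\sqrt\Delta$. The vector $b$ is a smooth function of $x$ and of the derivatives of $\phi$ up to order two, so it is bounded in $C^1$. Each term of $r_2$ is a bounded multiple of a product of derivatives of $\phi$ of order at most $s$, of which at most one has order above $s/2+2$. By Sobolev's inequality, $\|r_2\|_{L^2}\le C$.

Integration by parts gives $|\int a\,b\cdot\partial a|\le C$ and
\[
\int a\sum Y^iY^j\partial_i\partial_ja=-\|Y\cdot\partial a\|_{L^2}^2-\int(\operatorname{div}Y)\,a\,Y\cdot\partial a+\frac12\int a^2\operatorname{div}\bigl((Y\cdot\partial)Y\bigr).
\]
Summing over $\alpha$, we get $\langle\mathcal N(\phi),\phi\rangle_s\le-\Delta+C\sqrt\Delta+C$, which is bounded above.

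Let $P_N$ be the projection on trigonometric polynomials of degree at most $N$. Since $\langle\partial_1\phi,\phi\rangle_s=0$, the field $\phi+\partial_1\phi-\varepsilon P_N\mathcal N(\phi)$ points outwards on the unit sphere of that space when $C\varepsilon<1$. By Brouwer's theorem it has a zero in the unit ball, and this zero satisfies $\|\phi\|_s^2\le C\varepsilon$. As $N\to\infty$, a subsequence converges in $C^3$ to a solution.
\end{proof}

\medskip
For the discount function (\ref{biexp}), taking Laplace transforms in (\ref{nu}) gives
\[
\nu(t)=\nu_0e^{-\mu t},\qquad\mu=\omega\rho_2+(1-\omega)\rho_1,\qquad\nu_0=\omega(1-\omega)(\rho_2-\rho_1)^2 .
\]
Along the path, whose period we call $T$, set
\[
p=u'(c),\qquad G=-u''(c)^{-1},\qquad q=\rho_0p-p'-f_k^{\top}p,\qquad b=Gq .
\]
When $d=1$, $q=wp$. In general, $q$ is the sum of $u''(c)k''$ and a function of $(k,k')$.

\subsection{Adjusting the path}

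We make two changes, small in $C^1$, which preserve $k(0)$ and the period.

First we arrange that $q$ never vanishes. For $d=1$ this is assumed. For $d\ge2$, add to $k$ the function
\[
(1-\cos\vartheta)(a_0+a_1\cos\vartheta+a_2\sin\vartheta),\qquad\vartheta=2\pi t/T,\quad a_i\in\mathbb R^d .
\]
At any given $t$, the parameters $a_i$ can move $k''(t)$ arbitrarily while fixing $k(t)$ and $k'(t)$. So $q(t)$ is a submersive function of them. Since $d>1$, Sard's theorem shows that $q$ has no zero for almost all small values of the parameters.

Second, we arrange that the function
\[
\Gamma=\mu-\nu_0\,\frac{p\cdot Gq}{q\cdot Gq}
\]
has a negative mean $\bar\Gamma$. For small $\delta$, choose a smooth function $\hat q$ on $[0,T]$ which equals $q$ outside a compact subset of $(0,5\delta)$, as follows. It moves from $q$ to $p(0)$ within a fixed compact subset of $\mathbb R^d\setminus\{0\}$, shrinks along the ray to $\delta^2p(0)$, stays there during $[2\delta,3\delta]$, and returns in the same way. This is also possible when $d=1$, because $q$ and $p$ then have the same sign.

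As in Section \ref{app:dip}, solve the second-order equation which prescribes $\hat q$, and rejoin $k$ by a cut-off in the second half of the period. The path changes by $O(\delta)$ in $C^1$. The new $q$ equals $\hat q$ in the first half, and differs from the old one by $O(\delta)$ in the second. The new $\Gamma$ is bounded above independently of $\delta$, and is at most $-1/(C\delta^2)$ on $[2\delta,3\delta]$. Hence $\bar\Gamma<0$ for small $\delta$. From now on the adjusted path is fixed.

\subsection{The equilibrium equation near the path}

Let $i=(u')^{-1}$, and let $H(k,p)=u(i(p))+p\cdot(f(k)-i(p))$, so that $H_p=f-i$. Given a function $V(t,k)$, set
\[
\sigma=i(V_k),\qquad\mathcal D=\partial_t+(f-\sigma)\cdot\partial_k,\qquad W=\rho_0V-V_t-H(k,V_k).
\]
Note that $W=\rho_0V-\mathcal DV-u(\sigma)$. We shall solve
\begin{equation}
\mathcal DW=\mu W-\nu_0V . \label{second}
\end{equation}
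Suppose that this equation holds along a trajectory on which $V$, $W$ and $u(\sigma)$ are bounded. Then $W=\nu\star V$, and Lemma \ref{lem:nu}(b) gives $V=h\star u(\sigma)$. So $V$ is the payoff of $\sigma$.

Write capital as $k(t)+\varepsilon x$, and set
\[
V=V^0(t)+\varepsilon\,p(t)\cdot x+\varepsilon^2v(t,x),\qquad V^0=h\star u(c).
\]
Then $V_k=p+\varepsilon v_x$. In the variables $(t,x)$ we have $\mathcal D=\partial_t+Z\cdot\partial_x$, where
\[
Z=\varepsilon^{-1}\bigl[f(k+\varepsilon x)-i(p+\varepsilon v_x)-k'\bigr]=f_kx+Gv_x+O(\varepsilon).
\]
Taylor's formula gives
\[
H(k+\varepsilon x,p+\varepsilon v_x)=u(c)+p\cdot k'+\varepsilon\,(p\cdot f_kx+k'\cdot v_x)+\varepsilon^2N .
\]
The functions $Z$ and $N$ are smooth in $(\varepsilon,t,x,v_x)$ up to $\varepsilon=0$, and $\partial N/\partial v_x=Z$. By Lemma \ref{lem:nu}(a),
\[
W=\nu\star V^0+\varepsilon\,q\cdot x+\varepsilon^2(\rho_0v-v_t-N).
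\]
Substitute into (\ref{second}). The terms of order zero cancel, and after dividing by $\varepsilon$ we are left with
\begin{equation}
b\cdot v_x+a\cdot x=\varepsilon\bigl[v_{tt}+2Z\cdot v_{tx}+Z\cdot v_{xx}Z+F\bigr], \label{resc}
\end{equation}
where $a=q'+f_k^\top q-\mu q+\nu_0p$, and $F$ is smooth in $(\varepsilon,t,x,v,v_t,v_x)$. All the coefficients are $T$-periodic.

\subsection{Solution and stability}

For $\varepsilon=0$, equation (\ref{resc}) is solved by $v_0=\frac12x\cdot S(t)x$ whenever $S$ is symmetric and $Sb=-a$. Take
\[
S=-\frac{ab^\top+ba^\top}{|b|^2}+\frac{(a\cdot b)\,bb^\top}{|b|^4}-\Lambda\Bigl(G^{-1}-\frac{qq^\top}{q\cdot b}\Bigr),
\]
with $\Lambda$ a large constant. Decompose $x=y\,b/(q\cdot b)+x^\perp$, where $y=q\cdot x$. Along the linear flow $x'=(f_k+GS)x$,
\[
y'=(\mu q-\nu_0p)\cdot x=\Gamma y+O(|x^\perp|),\qquad(x^\perp)'=-\Lambda x^\perp+O(|x|),
\]
with constants independent of $\Lambda$. Let $\gamma$ be a periodic primitive of $\Gamma-\bar\Gamma$, and set $L(t,x)=e^{-2\gamma}y^2+|x^\perp|^2$. This is a positive definite quadratic form, periodic in $t$. Along the linear flow,
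\[
L'\le2\bar\Gamma e^{-2\gamma}y^2-2\Lambda|x^\perp|^2+C|x^\perp|\,(|y|+|x^\perp|)\le\bar\Gamma L
\]
once $\Lambda$ is large enough. Fix such a $\Lambda$.

Choose a smooth periodic basis of $\mathbb R^d$ whose first vector is $b(t)$. It exists because an orientable bundle over a circle is trivial. In the corresponding coordinates $\tilde x$, the operator $b\cdot\partial_x$ is $\partial_1$. Substitute $v=v_0+e^{\tilde x_1}\phi$ in (\ref{resc}) and divide by $e^{\tilde x_1}$. The left-hand side becomes $\phi+\partial_1\phi$, and the second-order part of the right-hand side keeps the form $\sum Y^iY^j\partial_i\partial_j\phi$.

Multiply the right-hand side by $\chi(\tilde x)^2$, where $\chi$ is smooth, compactly supported, and equal to $1$ near $\{L\le1\}$. Identifying the opposite faces of a large cube, we get an equation on a torus of dimension $d+1$ to which Lemma \ref{lem:torus} applies. For small $\varepsilon$, we obtain a periodic solution $v$ of (\ref{resc}) near $\{L\le1\}$, and $v\to v_0$ in $C^3$.

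Consequently $Z\to(f_k+GS)x$ in $C^1$ on that set. For small $\varepsilon$, the sets $\{L<1\}$ and $\{L<1/2\}$ are forward invariant, and $L$ decays exponentially along solutions of the linearized equation. Take $\Omega=\{L<1\}$ and $\sigma=i(V_k)$. Then $V$ is the payoff of $\sigma$, as noted after (\ref{second}). Differentiating the payoff under the integral sign gives (\ref{E}). The trajectory from $x=0$ at time $0$ starts at $k(0)$ and stays in $\{L<1/2\}$. Along it, capital and consumption differ from $k$ and $c$ by $O(\varepsilon)$. Q.E.D.

\end{document}
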